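# On the Impossibility of Identifying Unambiguous Linear Grammars with Unambiguous Context-Free Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** De la Higuera and Oncina give conditions under which linear grammars can be identified from polynomial time and data. One of them is a form of determinism. We show that it cannot be weakened to unambiguity, even for one pair of rules and with unlimited time and data, as long as the learner must answer every sample with a grammar of the class, as in their model. The reason is that every recursively enumerable set of context-free grammars that generates all unambiguous linear languages also generates a language whose grammars are all exponentially ambiguous. We also rule out context-free hypotheses of any fixed ambiguity for unambiguous multi-linear grammars. For unambiguous linear grammars of finite languages, polynomial identification with unambiguous context-free hypotheses would imply NP = coNP.

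**Keywords:** Identification in the limit, linear grammars, inherent ambiguity.

## 1 Introduction

Much work in grammatical inference has gone into extending the identification of deterministic finite automata [OG92] to larger classes, such as the even linear grammars [Tak88, SG94] and the deterministic linear grammars [dlHO02a]. De la Higuera and Oncina [dlHO02b] treat these classes with one generic algorithm. Besides a procedure that proposes the shapes of the rules, they rely on two conditions:

- *Linearity*, which keeps the useful examples short.
- *Strong unambiguity*, a form of determinism: the two ends of the string that remains to be parsed select at most one rule.

Some restriction of the second kind is needed, because arbitrary linear grammars are not identifiable from polynomial time and data [dlH97]. That argument, however, uses ambiguous grammars that differ only on very long strings. It leaves open whether plain unambiguity would be enough.

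We show that it is not. In the model of [dlH97, dlHO02b], the learner answers every sample with a grammar of the class. If the class generates the finite languages, the learner therefore enumerates grammars for exactly the languages of the class. Our main result (theorem 1) excludes such an enumeration: **a recursively enumerable (r.e.) set of context-free grammars that generates all unambiguous linear languages must also generate a language of exponential inherent ambiguity.** This theorem and its method set three limits on extending [dlHO02b]:

- If a single pair of rules may overlap, the grammar remaining unambiguous, identification within the class is impossible whatever the resources.
- The same holds for unambiguous grammars with one non-linear rule $S\to AB$ and no overlapping rules. This concerns the extension to multi-linear grammars suggested in [dlHO02b].
- If one pair may overlap but the languages are finite, polynomial identification within the class implies NP = coNP.

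These limits concern the hypotheses that a learner is allowed to return. The targets used in theorem 1 are easy to learn with ambiguous hypotheses, and theorem 2 determines how much ambiguity is needed.

The closest earlier results are the undecidability of inherent ambiguity [GU66], its Turing degree [RS75], and the non-recursive gap in size between ambiguous and unambiguous grammars [SS77]. Results of this kind do not exclude an enumeration. Regularity of a context-free language is also undecidable, yet finite automata enumerate the regular languages. Hartmanis [Har85] obtains statements that hold for all grammars of a language for other properties, such as non-regularity. We know of no earlier statement of that kind for unambiguity.

Several of our tools are borrowed. Combining Post's problem with an inherently ambiguous language goes back to [GU66]. Pumping by factorials is the classical way to prove inherent ambiguity [Ogd68], and iteration is a known source of exponential ambiguity (see [Wic00]). Locating mismatches with counters comes from [GI83]. We combine them into a decidable test that every correct hypothesis passes, and that forces ambiguity whenever the Post instance has a solution.

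## 2 Definitions

### 2.1 Languages and Grammars

The empty string is $\lambda$ and the reversal of $w$ is $w^R$. The size $\|G\|$ of a context-free grammar is the sum of $|\alpha|+1$ over its rules $T\to\alpha$. A class of grammars *generates* a language if one of its members does. We use the standard algorithms for regular and context-free languages [HU79] without comment.

A grammar is *linear* if each right-hand side has at most one non-terminal. Associate the set $u\Sigma^*v$ with a rule $T\to uT'v$, and $\{w\}$ with a rule $T\to w$. A linear grammar is *strongly unambiguous* if distinct rules of the same non-terminal have disjoint sets.

A special case is that of *deterministic linear* (DL) grammars. Their rules have the form $T\to aT'u$ or $T\to\lambda$, and no two rules of one non-terminal begin with the same letter.

A grammar is *$k$-ambiguous* if no string has more than $k$ derivation trees, and *unambiguous* if this holds with $k=1$.

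**Definition 1 (Inherent ambiguity).** *A context-free language $K$ has* inherent ambiguity at least $f$ *if, for every context-free grammar $H$ of $K$, there is a constant $\gamma$ with the following property: whenever $t\ge1$ and $f(t)\ge1$, some string of length at most $\gamma t$ has at least $f(t)$ derivation trees in $H$. When $f(t)=2^t$ we call $K$* exponentially ambiguous.

An *instance* of Post's problem is a pair $I=(g_1,g_2)$ of non-erasing morphisms from $\Delta^*$ to $\{0,1\}^*$. It is *solvable* if $g_1(z)=g_2(z)$ for some $z\in\Delta^+$. We fix $\Delta$ so large that solvability is undecidable. The usual reduction [HU79], applied to one universal machine, provides such a $\Delta$. Our alphabet is the fixed set $\Sigma=\Delta\cup\{a,b,c,e,0,1,\diamond,\#\}$.

For each *mode* $\sigma\in\{1,2\}$, extend $g_\sigma$ to a morphism $\varphi_\sigma$ by
$$\varphi_\sigma(a)=c^{\sigma},\qquad \varphi_\sigma(b)=c^{3-\sigma},\qquad \varphi_\sigma(\diamond)=\diamond .$$
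A *block* is a string $a^nb^mz\diamond$ with $n,m\ge1$ and $z\in\Delta^+$. Its *exponents* are $(n,m)$, and its image is
$$\varphi_\sigma(a^nb^mz\diamond)=c^{k_\sigma(n,m)}g_\sigma(z)\diamond,\qquad\text{where } k_\sigma(n,m)=\sigma n+(3-\sigma)m .$$
Note that $k_1(n,m)=k_2(n,m)$ exactly when $n=m$. An *output block* is a string of $c^+\{0,1\}^+\diamond$.

**Definition 2 (Target languages).** *For blocks $x_1,\dots,x_t$ and $\tau\in\{1,2\}^t$, let*
$$\langle x_1\cdots x_t;\tau\rangle=x_1\cdots x_t\;\#\;\big(\varphi_{\tau_1}(x_1)\cdots\varphi_{\tau_t}(x_t)\big)^R .$$
*For a non-empty regular set $C\subseteq\{1,2\}^*$, the language $L_C(I)$ consists of these strings with $\tau\in C$. We write $L(I)$ when $C=\{1,2\}^*$, and put $f_C(t)=|C\cap\{1,2\}^t|$.*

*Example 1.* The following linear grammar $G_C(I)$ for $L_C(I)$ will be our running example. Fix a deterministic automaton for $C$ without useless states. Each state $p$ has a non-terminal $S_p$, and that of the initial state is the axiom. For each transition from $p$ to $q$ on $\sigma$, take fresh non-terminals $A,B,D$ and, for all $d\in\Delta$, the rules
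$$\begin{aligned}
S_p&\to aA\,\varphi_\sigma(a), & A&\to aA\,\varphi_\sigma(a)\mid bB\,\varphi_\sigma(b),\\
B&\to bB\,\varphi_\sigma(b)\mid dD\,g_\sigma(d)^R,\quad & D&\to dD\,g_\sigma(d)^R\mid \diamond S_q\diamond .
\end{aligned}$$
Add $S_p\to\#E$ for each final state $p$, and $E\to\lambda$.

Derivation trees correspond to choices of blocks and of $\tau\in C$. Hence a string with $t$ blocks has at most $f_C(t)$ trees. If $I$ is unsolvable, then $\varphi_1(x)\ne\varphi_2(x)$ for every block $x$, so $G_C(I)$ is unambiguous. If $C$ consists of one string, $G_C(I)$ is DL.

### 2.2 Identification

A *sample* is a pair $(X_+,X_-)$ of disjoint finite sets of strings. It is a sample of $L$ if $X_+\subseteq L$ and $X_-\cap L=\emptyset$. A grammar of $L$ is then *consistent* with it.

**Definition 3.** *Let $\mathcal G$ and $\mathcal H$ be classes of context-free grammars. An algorithm* identifies $\mathcal G$ with hypotheses in $\mathcal H$ *if:*

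1. *each $G\in\mathcal G$ has a* characteristic sample, *that is, a sample of $L(G)$ such that the algorithm returns a grammar equivalent to $G$ on every sample of $L(G)$ containing it;*
2. *on every sample of a language generated by $\mathcal G$, it returns a consistent grammar of $\mathcal H$.*

*Identification is* from polynomial time and data *if the algorithm runs in polynomial time and the characteristic samples have size polynomial in $\|G\|$.*

The model of [dlH97, dlHO02b] is the polynomial one with $\mathcal H=\mathcal G$.

## 3 Results

### 3.1 About Testing a Hypothesis

We first show that enough of the equality $L(H)=L_C(I)$ can be checked, for an arbitrary context-free grammar $H$.

**Lemma 1.** *Given $H$ and $I$, one can decide whether $L(H)\subseteq L(I)$.*

*Proof.* First check the regular condition that every string of $L(H)$ has the form $x_1\cdots x_t\#(y_1\cdots y_{t'})^R$, with blocks $x_i$ and output blocks $y_i$. Such a string lies outside $L(I)$ exactly when $t\neq t'$, or when some $y_i$ differs from both $\varphi_1(x_i)$ and $\varphi_2(x_i)$. No output block is a proper prefix of another, so distinct output blocks have different letters at some position.

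One counter detects $t\ne t'$. The second case is detected by a one-way non-deterministic machine with counters numbered 0, 1 and 2.

- Before $\#$, it guesses a block $x$ and stores the number of preceding blocks in counter 0. For each $\sigma$ it guesses a position of $\varphi_\sigma(x)$, stores the number of preceding letters in counter $\sigma$, and remembers the letter at that position.
- After $\#$, it guesses a reversed output block $y^R$. For each $\sigma$ it guesses a position of $y^R$ whose letter differs from the remembered one, and decrements counter $\sigma$ for each later letter of $y^R$. It decrements counter 0 for each later output block.

It accepts if all counters end at zero. Each counter makes one reversal. Emptiness is decidable for non-deterministic pushdown automata with reversal-bounded counters [Iba78]. We can therefore decide whether either machine accepts a string of $L(H)$. □

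A *transducer* is a finite automaton whose edges carry an input, which is a letter or $\lambda$, and an output string. An accepting path with input $u$ and output $v$ *spells* $u\#v^R$. We write $L(T)$ for the set of strings spelled in $T$.

**Lemma 2.** *Let $\emptyset\ne L(H)\subseteq L(I)$. One can compute a transducer $T_H$ with $L(T_H)=L(H)$ in which no string has more accepting paths than it has derivation trees in $H$.*

*Proof.* Remove useless non-terminals. Every string of $L(H)$ contains one $\#$. Hence each non-terminal is either *central*, all its strings containing one $\#$, or *lateral*, none of them containing $\#$.

Let $B$ be lateral, and fix terminal strings $u,v$ such that the axiom derives $uBv$. As the string derived from $B$ varies, one side of $\#$ stays fixed. The morphisms are non-erasing, so in $L(I)$ the length of either side bounds that of the other. Thus $B$ generates a finite language, which we can list.

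The states of $T_H$ are the central non-terminals and $\#$. The axiom is initial and $\#$ is final. Each rule of a central non-terminal has the form $A\to\alpha Z\beta$, where $Z$ is a state and $\alpha,\beta$ generate finite languages. For every terminal string $u$ derived from $\alpha$ and $v$ derived from $\beta$, put an edge from $A$ to $Z$ with input $u$ and output $v^R$, keeping one copy of identical edges.

A derivation tree determines an accepting path, by following the branch from the root to $\#$. Every accepting path arises in this way from some tree of the string it spells. This proves both claims. Finally, split edges with long inputs using fresh states. □

**Definition 4 (Probes).** *For $P\ge1$, a* $P$-probe *is a string $\langle x_1\cdots x_t;\tau\rangle$ in which $x_i$ has exponents $(P,2P)$ if $\tau_i=1$, and $(2P,P)$ if $\tau_i=2$. A language is* $(C,P)$-full *if it contains all $P$-probes with $\tau\in C$.*

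*Example 2.* A block with exponents $(P,2P)$ produces $c^{5P}$ in mode 1 and $c^{4P}$ in mode 2. For $(2P,P)$ the two values are exchanged. So the mode prescribed in a probe is always the one that produces $c^{5P}$.

**Lemma 3.** *Given $C$, $P$, and a transducer $T$ with $L(T)\subseteq L(I)$, one can decide whether $L(T)$ is $(C,P)$-full.*

*Proof.* Let $U$ be the set of strings that precede $\#$ in the $P$-probes with $\tau\in C$. It is the image of $C$ under a regular substitution, so it is regular. Each $u\in U$ belongs to exactly one probe.

Let $V=(c^{5P}\{0,1\}^+\diamond)^*$. By example 2, if $u\in U$, $v\in V$ and $u\#v^R\in L(I)$, then $u\#v^R$ is that probe. Hence $L(T)$ is full exactly when every $u\in U$ is the input of an accepting path with output in $V$. These inputs form a regular set, computed from the product of $T$ with an automaton for $V$. It remains to test an inclusion of regular sets. □

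**Definition 5.** *A grammar $H$* passes the test for $(C,I)$ *if $\emptyset\ne L(H)\subseteq L(I)$ and $L(H)$ is $(C,N!)$-full, where $N$ is the number of states of $T_H$.*

By lemmas 1 to 3, the test is decidable. Every grammar of $L_C(I)$ passes it.

### 3.2 Forcing Ambiguity

Let $T$ be a transducer with $N$ states and $L(T)\subseteq L(I)$. Call an accepting path *long* if all exponents of its input blocks are at least $N$.

A *stop* of a path is a point just before an edge that reads an input letter. A *loop* is a part of the path between two distinct stops with the same state. It is an *$a$-loop of block $i$* if its input lies within the run of $a$'s of that block. We define $b$-loops in the same way. On a long path, each block has an $a$-loop and a $b$-loop reading at most $N$ letters each. An $a$-loop and a $b$-loop never overlap.

**Lemma 4.** *For each block $i$ of a long path there is a unique $\sigma\in\{1,2\}$, called its* mode on the path, *such that:*

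1. *every $a$-loop or $b$-loop of the block with input $u$ has output $\varphi_\sigma(u)$;*
2. *the $i$-th output block has exactly $k_\sigma(n,m)$ letters $c$, where $(n,m)$ are the exponents of the block.*

*Repeating such a loop changes the output only by lengthening the run of $c$'s in the $i$-th output block. It preserves the modes of all blocks.*

*Proof.* Take an $a$-loop with input $a^p$ and output $y$, and a $b$-loop with input $b^q$ and output $y'$. Insert $r$ further copies of the first and $s$ of the second. The new path spells a string of $L(I)$. Its input is unchanged, except that block $i$ now has exponents $(n+rp,m+sq)$.

The number of blocks is unchanged, so $y$ contains no $\diamond$. As $r$ grows with $s=0$, the number of $c$'s in the $i$-th output block tends to infinity. Hence the copies of $y$ are inserted in that output block, and $y$ contains $c$. The string $yy$ is then a factor of an output block, in which no digit precedes a $c$. Thus $y\in c^+$, and its insertion lengthens the run of $c$'s. The same holds for $y'$.

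Let $k$ be the original length of this run. For all $r,s\ge0$, at least one of the two equations
$$k+r|y|+s|y'|=k_\sigma(n+rp,\;m+sq),\qquad \sigma=1,2,$$
holds. Two lines do not cover $\mathbb N^2$, so one of the equations holds identically. For this $\sigma$,
$$k=k_\sigma(n,m),\qquad |y|=\sigma p,\qquad |y'|=(3-\sigma)q .$$
Either loop alone determines $\sigma$, so $\sigma$ does not depend on the pair of loops chosen. After a repetition every block still contains one of its old loops, and so keeps its mode. □

**Lemma 5.** *Let $N!$ divide $P$, and let $L(T)$ contain a $P$-probe $\langle x_1\cdots x_t;\tau\rangle$. Obtain $x'_1,\dots,x'_t$ by adding arbitrary non-negative multiples of $P$ to the exponents. Then $\langle x'_1\cdots x'_t;\tau\rangle$ is spelled by a long path whose sequence of modes is $\tau$.*

*Proof.* A path that spells the probe is long. The two exponents of each block differ, so its sequence of modes is $\tau$ by point 2 of lemma 4. In each block choose an $a$-loop and a $b$-loop reading at most $N$ letters. The lengths of their inputs divide $P$. Repeat them as often as needed and apply lemma 4. □

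**Lemma 6.** *If $I$ is solvable and $H$ passes the test for $(C,I)$, then $L(H)$ has inherent ambiguity at least $f_C$.*

*Proof.* Let $H'$ be any context-free grammar of $L(H)$. Let $N$ and $N'$ be the numbers of states of $T_H$ and $T_{H'}$, and put $Q=N!\,N'!$. The language is $(C,N!)$-full. By lemma 5, applied to $T_H$, it is also $(C,Q)$-full.

Let $z$ be a solution of $I$, and put $x=a^{2Q}b^{2Q}z\diamond$. Then $\varphi_1(x)=\varphi_2(x)$. Hence $w_t=\langle x^t;\tau\rangle$ is the same string for all $\tau\in\{1,2\}^t$, and its length is linear in $t$.

For each $\tau\in C$ of length $t$, take the $Q$-probe with modes $\tau$ in which every block has $z$ as its part over $\Delta$. By lemma 5, now applied to $T_{H'}$, we can raise all its exponents to $2Q$. This gives a path of $T_{H'}$ that spells $w_t$ and has the sequence of modes $\tau$.

A long path has only one sequence of modes, so these $f_C(t)$ paths are distinct. By lemma 2, $w_t$ has at least $f_C(t)$ trees in $H'$. □

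**Theorem 1.** *Let $C\subseteq\{1,2\}^*$ be regular and non-empty. Let $\mathcal H$ be an r.e. set of context-free grammars, none of whose languages has inherent ambiguity at least $f_C$. Then, for infinitely many unsolvable $I$, no grammar of $\mathcal H$ generates the unambiguous linear language $L_C(I)$.*

*In particular, an r.e. set of context-free grammars that generates all unambiguous linear languages over $\Sigma$ also generates an exponentially ambiguous language.*

*Proof.* The set of instances $I$ such that some $H\in\mathcal H$ passes the test for $(C,I)$ is r.e. By lemma 6 it contains no solvable instance. It contains every $I$ such that $\mathcal H$ generates $L_C(I)$. If only finitely many unsolvable instances were missing, the unsolvable instances would form an r.e. set. The solvable ones do too, so Post's problem would be decidable. For the last claim, take $C=\{1,2\}^*$. □

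**Corollary 1.** *For every recursively axiomatized theory that proves only true arithmetical statements, there is an unambiguous linear language none of whose context-free grammars can be proved unambiguous in that theory.*

*Proof.* The provably unambiguous grammars form an r.e. set of unambiguous grammars. □

It matters in theorem 1 that languages are described by grammars. Given $G$, a program can accept those $w\in L(G)$ for which $G$ shows no ambiguity up to length $|w|$. It accepts $L(G)$ if $G$ is unambiguous, and a finite language otherwise. Such programs do enumerate exactly the unambiguous context-free languages.

### 3.3 Returning to Identification

**Lemma 7.** *Let $\mathcal G$ generate all finite languages. If $\mathcal G$ is identifiable with hypotheses in $\mathcal H$, then some r.e. subset of $\mathcal H$ generates all languages of $\mathcal G$.*

*Proof.* Every sample is a sample of the finite language $X_+$. Hence the algorithm halts on every sample with a grammar of $\mathcal H$. Its outputs form an r.e. set, which includes its outputs on the characteristic samples. □

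The conclusion also holds for exact learning from membership and equivalence queries [Ang87], if all hypotheses lie in $\mathcal H$ and no bound on the size of the target is supplied. Enumerate the hypotheses proposed after finite sequences of answers that are correct for some finite language. For any target, the answers preceding the successful query are of this kind: take the set of strings that they declare positive. So our results that use lemma 7 also apply to such learners.

Call a grammar $S\to w_1\mid\dots\mid w_k$, with distinct terminal strings $w_i$, a *list*. Let $\mathcal U_C$ consist of the lists and of the grammars $G_C(I)$ with $I$ unsolvable. All its members are linear and unambiguous.

**Theorem 2.** *Fix a regular set $C$ containing two distinct strings of the same length.*

1. *$\mathcal U_C$ is identifiable from polynomial time and data with hypotheses that are lists or grammars $G_C(I)$, where $I$ is arbitrary. The latter give a string with $t$ blocks at most $f_C(t)$ trees.*
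2. *Every algorithm that identifies $\mathcal U_C$ with context-free hypotheses, whatever its resources, returns on some sample a grammar whose language has inherent ambiguity at least $f_C$.*

*Proof.* Point 2 follows from lemma 7 and theorem 1.

For point 1, the learner searches $X_+$ in a fixed order, once for each $d\in\Delta$ and each $\sigma$. It looks for a block $abbd\diamond$ whose output block of the same index has the form $c^{6-\sigma}y\diamond$ with $y\in\{0,1\}^+$, and sets $g_\sigma(d)=y$. If all searches succeed and the resulting $G_C(I)$ is consistent with the sample, it returns $G_C(I)$. Otherwise it returns the list of $X_+$. This takes polynomial time.

Suppose the target is $G_C(I)$. Since $k_\sigma(1,2)=6-\sigma$, every value found is correct. Let $\tau\neq\tau'$ be strings of $C$ of the same length $t$. Both modes occur in them. The strings $\langle(abbd\diamond)^t;\tau\rangle$ and $\langle(abbd\diamond)^t;\tau'\rangle$, for $d\in\Delta$, therefore form a characteristic sample of linear size.

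Suppose the target is the list of a finite set $F$. Take $X_+=F$, which fixes the outcome of the searches. If they produce an instance $I$, add one string of $L_C(I)\setminus F$ as a negative example. One of polynomial length is found by letting the first exponent of a short string of $L_C(I)$, with at least one block, range from $1$ to $|F|+1$. □

A set $C$ of $k+1$ strings of one length gives a class for which $(k+1)$-ambiguous hypotheses suffice and $k$-ambiguous ones do not. The set $C=1^*(21^*)^j$ gives the same exact threshold at polynomial ambiguity of degree $j$.

## 4 Examples

We now apply these results to small extensions of the DL grammars, which are themselves identifiable from polynomial time and data [dlHO02a].

### 4.1 Nearly Deterministic Linear Grammars

**Definition 6.** *A grammar is* nearly deterministic *if it is unambiguous, its rules have the DL shapes, and at most one pair of distinct rules share both their left-hand side and their first letter.*

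This class contains the DL grammars, so it generates the finite languages. For $C=\{1,2\}^*$ and unsolvable $I$, it contains $G_C(I)$. That grammar has eight non-terminals, and its only overlapping rules have the form $S\to aAc$ and $S\to aA'cc$. Lemma 7 and theorem 1 give:

**Corollary 2.** *An algorithm that identifies the nearly deterministic grammars with context-free hypotheses must, on some sample, return a grammar of an exponentially ambiguous language. Hence no class of unambiguous context-free grammars containing them is identifiable with hypotheses in that class.*

This covers the unambiguous linear grammars and the unambiguous context-free grammars. Taking $C=\{1,2\}$ in theorem 1 shows more: every r.e. set of unambiguous context-free grammars already misses a union of two disjoint DL languages.

### 4.2 Multi-linear Grammars

Let $\mathcal M$ be the class of unambiguous grammars of the following form. The axiom has the single rule $S\to AB$ and occurs in no right-hand side, and the other rules satisfy the DL conditions. No two rules of one non-terminal overlap.

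**Corollary 3.** *For no $k\geq1$ is $\mathcal M$ identifiable with context-free hypotheses whose languages have $k$-ambiguous grammars.*

*Proof.* Let $C=\{\tau^0,\dots,\tau^k\}$ consist of $k+1$ strings of one length. Take disjoint copies of the DL grammars $G_{\{\tau^i\}}(I)$, with axioms $B_i$. Each $B_i$ has one rule, which begins with $a$. Add the rules
$$S\to AB_0,\qquad A\to eA\mid\lambda,\qquad B_i\to eB_{i+1}\quad(i<k).$$
The language generated is $M(I)=\bigcup_i e^*e^iL_{\{\tau^i\}}(I)$. If $I$ is unsolvable, the languages $L_{\{\tau^i\}}(I)$ are disjoint, so the grammar is unambiguous and lies in $\mathcal M$. The class $\mathcal M$ also generates the finite languages.

Given a grammar $H$, form $H^\circ$ by intersecting with $e^k(\Sigma\setminus\{e\})^*$ and then erasing $e$. If $L(H)=M(I)$, then $L(H^\circ)=L_C(I)$. The construction preserves $k$-ambiguity: the product with a deterministic automaton preserves the number of trees of each remaining string, and the erasure is injective on these strings.

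By lemma 7, a learner would thus yield an r.e. set of grammars $H^\circ$ that generates $L_C(I)$ for all unsolvable $I$, and all of whose languages have $k$-ambiguous grammars. This contradicts theorem 1. □

### 4.3 Finite Languages

For grammars without recursion, unambiguity is decidable. The obstacle then becomes one of complexity. We replace fullness by counting, in the manner of Semenov [Sem73].

**Theorem 3.** *If the nearly deterministic grammars without recursion are identifiable from polynomial time and data with unambiguous context-free hypotheses, then* NP = coNP.

*Proof.* The bounded Post problem is NP-complete [GJ79, problem SR11]. Its input consists of morphisms $g_1,g_2$ on $\{1,\dots,r\}^*$, whose values we may take to be binary, and a bound $\kappa\le r$. It asks whether $g_1(z)=g_2(z)$ for some $z$ with $1\le|z|\le\kappa$. Put
$$L_\sigma=\{a^{j_1}b\cdots a^{j_i}b\;\#\;g_\sigma(j_1\cdots j_i)^R : 1\le i\le\kappa,\ 1\le j_1,\dots,j_i\le r\}.$$
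Each $L_\sigma$ has $\nu=r+\dots+r^\kappa$ strings, of length at most some polynomial bound $m$. The instance has no solution exactly when $|L_1\cup L_2|=2\nu$.

The language $L_\sigma$ has a DL grammar of polynomial size without recursion. Its non-terminals record the number of $b$'s read and the length of the current run of $a$'s, and its axiom has one rule. Identifying the two axioms gives a grammar $G$ for $L_1\cup L_2$. If there is no solution, $G$ is nearly deterministic.

To certify that there is no solution, guess a sample within the size bound for a characteristic sample of $G$, and run the learner. The class generates all finite languages, so the learner returns an unambiguous grammar $H$ in polynomial time. Let $K=L(H)\cap\Sigma^{\le m}$, and accept if $K\subseteq L_1\cup L_2$ and $|K|=2\nu$. Both checks take polynomial time:

- The set $\Sigma^{\le m}\setminus L_\sigma$ has a non-deterministic automaton of polynomial size, which finds an error of format, a difference of length, or a mismatch at a guessed position. Intersect $H$ with both automata and test emptiness.
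- Since $H$ is unambiguous, $|K|$ is the number of its derivation trees with yields of length at most $m$. Dynamic programming computes this number.

Acceptance implies $|L_1\cup L_2|=2\nu$. Conversely, if there is no solution, the characteristic sample of $G$ is accepted. So a coNP-complete problem lies in NP. □

### 4.4 A Good Class That Is Not Identifiable

Lemma 7 also shows that theorem 1 of [dlHO02b], which states that every *good* class is identifiable, needs an effectiveness assumption. A class of strongly unambiguous linear grammars is good if it has:

- suitable functions `next` and `compatible`;
- an equivalent non-redundant member for each of its grammars;
- a polynomial algorithm that returns a consistent member for each sample.

The last step of the proof in [dlHO02b] tests whether a grammar belongs to the class, and these conditions provide no such test.

Let $W$ be a non-recursive r.e. set of integers. Let $\mathcal G$ consist of the following deterministic regular grammars without useless rules:

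1. those in which every non-terminal has a rule $T\to\lambda$;
2. those without recursion;
3. the minimal grammar of $(a^n)^*$, for each $n\ge2$ outside $W$.

The functions `next` and `compatible` operate on *half-way grammars*, whose definition ignores the rules $T\to\lambda$. By item 1, $\mathcal G$ has the same half-way grammars as the deterministic regular grammars, so the functions of [dlHO02b, section 4.1] serve unchanged. Minimization preserves each of the three types and gives non-redundant grammars. The prefix tree of $X_+$ is a consistent member. Thus $\mathcal G$ is good.

For $n\geq 2$ the language $(a^n)^*$ is neither prefix-closed nor finite, so $\mathcal G$ generates it exactly when $n\notin W$. Equivalence of regular grammars is decidable. By lemma 7, a learner with hypotheses in $\mathcal G$ would therefore make the complement of $W$ r.e., which is false.

This example does not affect the four concrete classes of [dlHO02b], whose membership is easy to test. It also disappears if all deterministic regular grammars are allowed as hypotheses. For the class of section 4.1, no enlargement by unambiguous context-free grammars helps.

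## 5 Conclusion

Strong unambiguity does more than make parsing deterministic: it is a guarantee of unambiguity that a learner can check. We have shown that every checkable guarantee for context-free grammars loses some unambiguous linear languages, including languages one rule away from a DL grammar. Several questions remain:

- For the class $\mathcal M$ we exclude every constant bound on the ambiguity of hypotheses. Products of two DL grammars have at most linear ambiguity. We do not know the exact threshold.
- We have not proved a converse to theorem 3.
- Programs can enumerate the unambiguous context-free languages, and context-free grammars cannot. It would be useful to know which intermediate formalisms can.

## References

[Ang87] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.

[dlH97] C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27:125–138, 1997.

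[dlHO02a] C. de la Higuera and J. Oncina. Inferring deterministic linear languages. In *Proceedings of COLT 2002*, LNCS 2375, pages 185–200. Springer, 2002.

[dlHO02b] C. de la Higuera and J. Oncina. On sufficient conditions to identify in the limit classes of grammars from polynomial time and data. In *Proceedings of ICGI 2002*, LNCS 2484. Springer, 2002.

[GI83] E. M. Gurari and O. H. Ibarra. A note on finite-valued and finitely ambiguous transducers. *Mathematical Systems Theory*, 16:61–66, 1983.

[GJ79] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[GU66] S. Ginsburg and J. Ullian. Ambiguity in context free languages. *Journal of the ACM*, 13(1):62–89, 1966.

[Har85] J. Hartmanis. Independence results about context-free languages and lower bounds. *Information Processing Letters*, 20(5):241–248, 1985.

[HU79] J. E. Hopcroft and J. D. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.

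[Iba78] O. H. Ibarra. Reversal-bounded multicounter machines and their decision problems. *Journal of the ACM*, 25(1):116–133, 1978.

[OG92] J. Oncina and P. García. Identifying regular languages in polynomial time. In *Advances in Structural and Syntactic Pattern Recognition*, pages 99–108. World Scientific, 1992.

[Ogd68] W. Ogden. A helpful result for proving inherent ambiguity. *Mathematical Systems Theory*, 2:191–194, 1968.

[RS75] A. Reedy and W. J. Savitch. The Turing degree of the inherent ambiguity problem for context-free languages. *Theoretical Computer Science*, 1:77–91, 1975.

[Sem73] A. L. Semenov. Algorithmic problems for power series and for context-free grammars. *Soviet Mathematics Doklady*, 14:1319–1322, 1973.

[SG94] J. M. Sempere and P. García. A characterisation of even linear languages and its application to the learning problem. In *Proceedings of ICGI-94*, LNCS 862, pages 38–44. Springer, 1994.

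[SS77] E. M. Schmidt and T. G. Szymanski. Succinctness of descriptions of unambiguous context-free languages. *SIAM Journal on Computing*, 6(3):547–553, 1977.

[Tak88] Y. Takada. Grammatical inference for even linear languages based on control sets. *Information Processing Letters*, 28(4):193–199, 1988.

[Wic00] K. Wich. Exponential ambiguity of context-free grammars. In *Developments in Language Theory 1999*, pages 125–138. World Scientific, 2000.
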